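# A Short Proof of Constructive Approximation by Sigmoidal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the theorems of D. Costarelli and R. Spigler on uniform approximation by explicit superpositions of a bounded sigmoidal function. The univariate theorem and the bivariate radial theorem each follow from one triangle inequality and one telescoping sum, with no distinction of cases. The theorem on simultaneous approximation of derivatives is reduced to the univariate one by an exact identity, and holds with one derivative fewer than originally assumed. Explicit error bounds are obtained for every value of the scaling parameter.

**Key Words**: Sigmoidal functions, constructive approximation, simultaneous approximation, radial basis functions, Steklov means.

**AMS Subject Classifications**: 41A25, 41A30

## 1 Introduction

This paper simplifies the constructive theory of D. Costarelli and R. Spigler [6]. That theory concerns sums

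$$\sum_\nu \alpha_\nu\,\sigma(w\,g_\nu(x)),$$

where $\sigma$ is a bounded sigmoidal function, $w>0$, the $g_\nu$ are signed distances from the points of a uniform grid, and the $\alpha_\nu$ are computed from samples of a given function. Its basic result, [6, Theorem 2.1], is a constructive univariate form of G. Cybenko's theorem [7], adapted from T. Chen, H. Chen and R. Liu [4]. Its two principal extensions concern derivatives [6, Theorem 4.1] and functions of two variables [6, Theorem 5.1]. We prove all three, under the same numbers and for exactly the same sums. Neither continuity nor monotonicity of $\sigma$ is assumed.

In [6], each theorem has a separate proof. On each cell an auxiliary function is built, in which the nearby sigmoids are retained, and this function is compared with both the sum and the target. Its definition has two cases in Theorems 2.1 and 5.1, and four in Theorem 4.1. The recent formal proof of Theorem 2.1 by D. Bryant, J. Woodcock and S. Foster [2] takes the same route, and about two thirds of its roughly 1,350 lines go to these comparisons and their cases.

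Here these auxiliary functions are not needed. We use one inequality for finite lists of real numbers, which involves neither an ordering nor a dimension, and so serves in one and two variables alike. For derivatives, no sigmoid has to be estimated at all: the sum that approximates $f^{(j)}$ *is* the basic univariate sum of a Steklov mean of $f^{(j)}$. This also removes the truncation estimate for finite differences, and the extra derivative that it requires.

The idea of comparing a steep sigmoid with the unit step is classical. It underlies D. Chen's bound $\|\sigma\|_\infty\,\omega(f,1/N)$ for the error of best approximation on $[0,1]$; see [3], the textbook [5], and the account in [9]. That is the closest earlier argument, although the bound itself does not refer to the prescribed sums considered here. For Theorem 2.1 taken alone, we offer a streamlined form of that idea and claim no new principle. The further simplification is that the two extensions need no analysis of their own. Isolating a single term by means of half the mesh size already occurs in the bivariate proof of [6]. Steklov means are standard [8, Chapter 2], and were combined with other neural network operators in [10].

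Section 2 contains the inequality and the univariate theorem, and Section 3 its consequence in $L^p$. Derivatives are treated in Section 4, and functions of two variables in Section 5. In Section 6, explicit values of $w$ are given for two standard sigmoidal functions.

## 2 Notation and the univariate theorem

We write $\|\cdot\|_\infty$ for the sup norm and $\|\cdot\|_2$ for the Euclidean norm. For $f$ continuous on a compact interval or square, let

$$\omega(f,\delta):=\sup\{|f(u)-f(v)|:\ \|u-v\|_2\le\delta\}.$$

By uniform continuity, $\omega(f,\delta)\to0$ as $\delta\to0$. Throughout, $a<b$, $N\in\mathbb N^+$, $h:=(b-a)/N$ and $x_k:=a+kh$.

**Definition 2.1.** We call $\sigma:\mathbb R\to\mathbb R$ *sigmoidal* if it has limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Its *tail* is

$$\tau(r):=\sup_{t\ge r}\,\max\{|\sigma(t)-1|,\ |\sigma(-t)|\},\qquad r\ge0.$$

From now on, $\sigma$ is a bounded sigmoidal function. Thus $\tau$ is nonincreasing, $\tau(0)\le1+\|\sigma\|_\infty$, and $\tau(r)\to0$ as $r\to\infty$.

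**Lemma 2.1.** *For finitely many real numbers $\alpha_\nu$, $g_\nu$, and for $w,r>0$,*

$$\Big|\sum_\nu\alpha_\nu\,\sigma(wg_\nu)-\sum_{g_\nu>0}\alpha_\nu\Big|\le\tau(0)\sum_{|g_\nu|<r}|\alpha_\nu|+\tau(wr)\sum_\nu|\alpha_\nu|.$$

*Proof.* On the left, $\alpha_\nu$ is multiplied by $\sigma(wg_\nu)-1$ if $g_\nu>0$, and by $\sigma(wg_\nu)$ otherwise. By the definition of $\tau$, this factor has modulus at most $\tau(w|g_\nu|)$. □

**Theorem 2.1.** *Let $f\in C[a,b]$, and set*

$$(G_Nf)(x):=f(x_0)\,\sigma(w(x-x_{-1}))+\sum_{k=1}^N[f(x_k)-f(x_{k-1})]\,\sigma(w(x-x_k)).$$

*Then, for all $N\in\mathbb N^+$ and $w>0$,*

$$\|G_Nf-f\|_\infty\le(1+\tau(0))\,\omega(f,h)+\tau(wh/2)\big(\|f\|_\infty+N\omega(f,h)\big).\tag{2.1}$$

*In particular, for every $\varepsilon>0$ there is an $N$ such that $\|G_Nf-f\|_\infty<\varepsilon$ for all sufficiently large $w$.*

*Proof.* Fix $x\in[a,b]$, and apply Lemma 2.1 to $(G_Nf)(x)$, with $g_k=x-x_k$ and $r=h/2$. The coefficients with $g_k>0$ telescope to a value $f(x_m)$ with $x_m\le x\le x_{m+1}$, which is within $\omega(f,h)$ of $f(x)$. At most one index has $|g_k|<h/2$. It is not $-1$, since $g_{-1}\ge h$, so its coefficient has modulus at most $\omega(f,h)$. This gives (2.1).

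Now choose $N$ to make the first term of (2.1) less than $\varepsilon$. For this $N$, the second term tends to $0$ as $w\to\infty$. □

## 3 Approximation in $L^p[a,b]$

The passage to $L^p$ is the same as in [6], and is included for completeness. Let $\rho_n\in C_c^\infty(\mathbb R^d)$ be nonnegative, with integral $1$ and support in the ball of radius $1/n$ about the origin. We use the standard fact [1, Section 4.4] that, for $g\in L^p(\mathbb R^d)$ and $1\le p<\infty$, the functions $\rho_n*g$ are continuous and converge to $g$ in $L^p(\mathbb R^d)$. As is implicit in [6], $\sigma$ is taken to be measurable whenever $L^p$ norms occur.

**Corollary 3.1.** *Let $f\in L^p[a,b]$, $1\le p<\infty$, be extended by zero, and put $f_n:=\rho_n*f$. For every $\varepsilon>0$ there are $n$, $N$ and $w$ such that $\|G_Nf_n-f\|_{L^p[a,b]}<\varepsilon$.*

*Proof.* The error is at most $\|f_n-f\|_{L^p[a,b]}+(b-a)^{1/p}\|G_Nf_n-f_n\|_\infty$. Choose $n$ to make the first term less than $\varepsilon/2$, and apply Theorem 2.1 to $f_n$. □

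If $f$ is continuous, $f$ itself may be used in place of $f_n$.

## 4 Simultaneous approximation of derivatives

For $1\le j<N$ and $0\le k\le N-j$, define, as in [6],

$$\Delta_k^jf:=\frac1{h^j}\sum_{\nu=0}^j(-1)^\nu\binom j\nu f(x_{k+j-\nu}),$$

$$(G_N^jf)(x):=\Delta_0^jf\;\sigma(w(x-x_{-1}))+\sum_{k=1}^{N-j}\big(\Delta_k^jf-\Delta_{k-1}^jf\big)\,\sigma(w(x-x_k)).$$

In [6], $f$ is required to be of class $C^{n+1}$ on a neighborhood of $[a,b]$. Here $C^n[a,b]$ is enough.

**Theorem 4.1.** *Let $f\in C^n[a,b]$. Then, for $1\le j\le n$, $N>j$ and $w>0$,*

$$\|G_N^jf-f^{(j)}\|_\infty\le(j+1+\tau(0))\,\omega(f^{(j)},h)+\tau(wh/2)\big(\|f^{(j)}\|_\infty+N\omega(f^{(j)},h)\big).\tag{4.1}$$

*In particular, for every $\varepsilon>0$ there is an $N$ such that, for all sufficiently large $w$, we have $\|G_Nf-f\|_\infty<\varepsilon$ and $\|G_N^jf-f^{(j)}\|_\infty<\varepsilon$ for $j=1,\dots,n$.*

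*Proof.* For $x\in[a,b]$, put $x^*:=\min\{x,\,b-jh\}$ and

$$F(x):=\int_{[0,1]^j}f^{(j)}\big(x^*+h(t_1+\dots+t_j)\big)\,dt_1\cdots dt_j.$$

Using $\int_0^1u'(s+ht)\,dt=[u(s+h)-u(s)]/h$ once in each variable, we find $F(x_k)=\Delta_k^jf$ for $0\le k\le N-j$. Since $F$ is constant on $[x_{N-j},b]$, it follows that

$$G_N^jf=G_NF.\tag{4.2}$$

The function $F$ is an average of values of $f^{(j)}$, and $|x^*-y^*|\le|x-y|$. Hence $F$ is continuous, $\|F\|_\infty\le\|f^{(j)}\|_\infty$, and $\omega(F,h)\le\omega(f^{(j)},h)$. Moreover, $x$ and the argument of $f^{(j)}$ in the integral both lie in $[x^*,x^*+jh]\subset[a,b]$, so

$$\|F-f^{(j)}\|_\infty\le\omega(f^{(j)},jh)\le j\,\omega(f^{(j)},h).$$

Applying (2.1) to $F$ now gives (4.1).

Finally, choose $N>n$ so that the first terms of (2.1) and of the $n$ bounds (4.1) are all less than $\varepsilon$, and let $w\to\infty$. □

**Remark 4.1.** The rate in [6, Theorem 4.2] follows at once. Suppose that $f^{(j)}$ has Lipschitz constant $L_j$, so that $\omega(f^{(j)},h)\le L_jh$. Since $\|\sigma\|_\infty\ge1$, we have $\tau(0)\le2\|\sigma\|_\infty$. Thus, for any $N>j$ and any $K>0$, (4.1) gives

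$$\|G_N^jf-f^{(j)}\|_\infty<\frac1N\Big[L_j(b-a)\big(2\|\sigma\|_\infty+1+j\big)+K\Big]$$

for all sufficiently large $w$. The bound in [6] has $\max\{2,j\}$ in place of the summand $j$, and a particular positive value of $K$.

## 5 Multivariate approximation

Let $Q:=[a,b]\times[c,d]$ with $d-c=b-a$, and let $y_j:=c+jh$. Put $I_1:=[x_0,x_1]$ and $I_i:=(x_{i-1},x_i]$ for $2\le i\le N$. For $1\le i\le N$, $0\le j\le N$ and $z=(x,y)\in Q$, the centers and signs used in [6] are

$$p_{ij}:=\Big(x_i-\frac h2,\ y_j-\frac h2\Big),\qquad
\chi_{ij}(z):=\begin{cases}+1,& x\in I_i\ \text{and}\ y\ge y_j,\\ -1,&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Let $f\in C(Q)$. Put $\alpha_{i0}:=f(x_i,y_0)$, $\alpha_{ij}:=f(x_i,y_j)-f(x_i,y_{j-1})$ for $j\ge1$, and*

$$(\widetilde G_Nf)(z):=\sum_{i=1}^N\sum_{j=0}^N\alpha_{ij}\,\sigma\big(w\,\chi_{ij}(z)\,\|z-p_{ij}\|_2\big).$$

*Then, for all $N\in\mathbb N^+$ and $w>0$,*

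$$\|\widetilde G_Nf-f\|_\infty\le(1+\tau(0))\,\omega(f,\sqrt2\,h)+\tau(wh/2)\big(N\|f\|_\infty+N^2\omega(f,h)\big).\tag{5.1}$$

*In particular, for every $\varepsilon>0$ there is an $N$ such that $\|\widetilde G_Nf-f\|_\infty<\varepsilon$ for all sufficiently large $w$.*

*Proof.* Fix $z=(x,y)\in Q$, and apply Lemma 2.1 with $g_{ij}=\chi_{ij}(z)\|z-p_{ij}\|_2$ and $r=h/2$. Let $x\in I_k$, and let $m$ be the largest index with $y_m\le y$. Since $y\ge y_j$ excludes $z=p_{ij}$, we have $g_{ij}>0$ exactly when $i=k$ and $j\le m$. These coefficients telescope to $f(x_k,y_m)$, which is within $\omega(f,\sqrt2\,h)$ of $f(z)$.

The centers are at least $h$ apart, so at most one pair has $|g_{ij}|<h/2$. It has $j\ge1$, because the points $p_{i0}$ lie at distance $h/2$ from $Q$. Its coefficient therefore has modulus at most $\omega(f,h)$. This gives (5.1), and we choose first $N$ and then $w$, as before. □

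The $L^p(Q)$ results [6, Theorems 5.3 and 5.4] follow as in Section 3, with $(b-a)^{2/p}$ in place of $(b-a)^{1/p}$.

**Remark 5.1.** Suppose that $f\not\equiv0$ is Hölder continuous, with exponent $\gamma\in(0,1]$ and constant $L$. For every $N$ and all sufficiently large $w$, (5.1) gives

$$\|\widetilde G_Nf-f\|_\infty<\frac1{N^\gamma}\Big[L\,2^{\gamma/2}(b-a)^\gamma\big(2+\|\sigma\|_\infty\big)+\|f\|_\infty\Big].$$

This is [6, Theorem 5.2], except that the term containing $\|\sigma\|_\infty$ is printed there without the factor $L$.

That factor is needed. Take $Q=[0,1]^2$, $f(x,y)=10y$, $\gamma=1$ and $L=10$, and let $\sigma$ be the unit step modified so that $\sigma(0)=10$. For every $w$, the error at $p_{11}$ is $100h-5h=95h$, whereas the printed bound is $(30\sqrt2+10)h<53h$.

## 6 Applications to specific sigmoidal functions

The explicit values of $w$ found in [6] also come from Lemma 2.1. We write $G_N^0:=G_N$.

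**Corollary 6.1.** *Let $f\in C^j[a,b]$, $0\le j<N$, and let $w>0$ satisfy $\tau(wh)\le1/N$. Then*

$$\|G_N^jf-f^{(j)}\|_\infty\le(j+2+2\tau(0))\,\omega(f^{(j)},h)+\frac{\|f^{(j)}\|_\infty}N.$$

*Proof.* Take $r=h$ in the proof of Theorem 2.1. At most two indices have $|g_k|<h$, and neither is $-1$. This gives the bound for $j=0$. For $j\ge1$, apply that bound to the function $F$ in (4.2). □

For the logistic function $\sigma(t)=(1+e^{-t})^{-1}$, we have $\tau(r)=(1+e^r)^{-1}$. When $N>2$, the condition on $w$ becomes

$$w\ge\frac{N}{b-a}\,\log(N-1).$$

For the Gompertz function $\sigma(t)=\exp(-\lambda e^{-\beta t})$, with $\lambda,\beta>0$, we have $\tau(r)=\max\{1-\sigma(r),\sigma(-r)\}$, and the condition becomes

$$w\ge\frac{N}{(b-a)\beta}\max\Big\{-\log\Big(\frac1\lambda\log\frac N{N-1}\Big),\ \log\Big(\frac{\log N}\lambda\Big)\Big\}.$$

The values of $w$ in [6, Corollaries 6.1 and 6.2] satisfy these inequalities, so both results follow on letting $N\to\infty$.
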